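# A nearly linear cost scheme for banded monotone nonlinear systems with an application to signal recovery

Claude

*Autonomous unpublished manuscript*

**Abstract**

Elimination solves a linear system of fixed bandwidth at a cost proportional to its dimension. We prove a counterpart for non-smooth monotone systems. Let $F:\mathbf R^n\to\mathbf R^n$ be continuous and monotone, with half-bandwidth $w$ and with components that can be evaluated individually. Suppose that $F$ has a zero in a given box within distance $R$ of the starting point, and is $L$-Lipschitz within distance $2R$ of that point. We give a deterministic derivative-free scheme that finds a point of the box with residual at most $\epsilon$ using $n(w\log n)^{O(1)}\log(nLR/\epsilon)$ evaluations of scalar components. For a randomized version, a bound of the same form also holds for the expected number of operations in exact arithmetic. The results extend to sparsity patterns of bounded treewidth. No splitting of $F$ into monotone pieces is assumed. The constants are large, so the contribution is a complexity bound and not a practical solver.

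**AMS subject classifications (2020):** Primary 65H10; Secondary 47H05, 90C56, 90C60.

**Keywords:** Nonlinear monotone equations; Banded systems; Treewidth; Derivative-free method; Evaluation complexity.

## 1 Introduction

We study the system

$$F(x)=0,\qquad x\in\Phi,\tag{1}$$

where $\Phi\subset\mathbf R^n$ is a closed box, possibly unbounded, and $F=(f_1,\dots,f_n)^T$ is continuous and satisfies

$$(F(x)-F(y))^T(x-y)\ge0,\qquad\forall x,y\in\mathbf R^n.\tag{2}$$

Large instances are commonly treated by derivative-free schemes built on the hyperplane projection of Solodov and Svaiter [14]. One example is the modified Liu-Storey scheme of Kiri, Waziri and Ahmed [8]. Its aim is to handle non-smooth systems of high dimension with few function evaluations and without storing a large matrix.

All eight test systems in [8] share a feature that the analysis there does not use. They are *banded*: $f_i$ depends only on the $x_j$ with $|i-j|\le w$, here with $w=1$. This suggests a basic question. Is every banded monotone system almost as cheap to solve as a banded linear one?

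The earlier approaches known to us do not give this.

- Anchored extragradient methods [16] use $O(LR/\epsilon)$ values of $F$ in the unconstrained Lipschitz case, which is $O(nLR/\epsilon)$ scalar components.
- Cutting-plane methods [10, 15] depend logarithmically on $\epsilon$. Their bounds are at least quadratic in $n$, for both scalar evaluations and storage.
- Sparse finite differences [1] and sparse secant updates [12] exploit the band, but their fast convergence is local and relies on smoothness.
- Dong, Lee and Ye [3] solve explicitly given linear programs of small treewidth in nearly linear time.

The closest black-box result is due to Dong, Jiang, Lee, Padmanabhan and Ye [2]. They minimize a sum of functions of few variables with a nearly linear number of subgradient queries. Each summand must be convex and separately accessible. Partitioned quasi-Newton methods [6] also need the summands, and Griewank and Toint [7] showed that the existence of a convex decomposition is itself a delicate matter. In (1), only the whole map is monotone. A few of its rows, evaluated with incorrect values of the neighbouring unknowns, need not give a half-space containing the solution.

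We answer the question affirmatively, provided that components can be evaluated individually. Under assumptions (i)–(iii) of Section 2, our scheme uses

$$O\big(nD^{32}\log(2nLR/\epsilon)\big)$$

scalar evaluations, where $D$ is the height of an elimination tree. For a banded system, $D=O(w\log n)$. For fixed $w$, the total is therefore the price of polylogarithmically many evaluations of $F$. A randomized version also has nearly linear storage and expected arithmetic cost, in exact arithmetic.

Several ingredients are classical: the monotonicity cut [10, 14], space dilation [13], nested dissection [5], hierarchical bases [17], Lewis's normalization [9] and the perceptron argument [11]. The new step is Lemma 4. It shows that a mostly outdated table of function values still yields a cut with a margin depending only on $D$.

Section 2 contains the preliminaries. Section 3 presents and analyzes the scheme. Section 4 discusses its cost, Section 5 gives applications, and Section 6 concludes.

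## 2 Preliminaries

Vectors carry the $\ell_2$ norm. Matrices carry the Frobenius norm and inner product $\langle\cdot,\cdot\rangle$. The projection onto $\Phi$ is $P_\Phi$. Let $I_i$ be a known set containing $i$ and the indices of all variables on which $f_i$ depends. We assume the following.

(i) Problem (1) has a solution $\tilde x$ with $\|\tilde x-x^0\|\le R$, where $x^0$ and $R$ are known.

(ii) $F$ is Lipschitz, with a known constant $L$, on the ball of radius $2R$ about $x^0$.

(iii) We are given a tree on $\{0,1,\dots,n\}$, with root $0$, such that each $I_i$ lies on a path starting at the root. Every such path has at most $D$ nodes, where $D\ge2$.

For half-bandwidth $w\ge1$, hang the $2w$ middle indices in a chain below the root, and treat the two remaining intervals recursively below that chain. No $I_i$ meets both intervals, so (iii) holds with

$$D\le1+2w(1+\log_2n).\tag{3}$$

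More generally, join two indices when they belong to a common $I_i$. A tree decomposition of width $k$ of this graph supplies separators of size at most $k+1$ that leave components of at most half the size. The same construction then gives $D\le1+(k+1)(1+\log_2n)$.

Write $a\preceq v$ if $a$ lies on the path from $0$ to $v$, and $a\prec v$ if also $a\ne v$. Two nodes are *comparable* if one of them precedes the other in this order. Put

$$[v]=\{a:a\preceq v\},\qquad S_v=\{c:v\preceq c\},$$

and let $v^-$ be the parent of $v$. The subscript $[v]$ selects the rows indexed by $[v]$, in the order of the path.

Let $\omega(i)$ be the deepest node of $I_i$. For $v\neq0$, put $\tau_v=\#\{i:\omega(i)\in S_v\}$. This counts the equations that can involve a variable of $S_v$. Counting along paths gives

$$\tau_v\ge|S_v|,\qquad\sum_{c\in S_v}\tau_c\le D\tau_v,\qquad\sum_{v\ne0}\tau_v\le Dn.\tag{4}$$

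The scheme will be applied to a regularized map $G$. Until Theorem 2, $G$ is any map that satisfies (iii), has a zero $x^*$ with $\|x^*\|\le1$, and obeys

$$\begin{aligned}(G(z)-G(z'))^T(z-z')&\ge\mu\|z-z'\|^2&&\text{for all }z,z',\\ \|G(z)\|&\le L_1\|z-x^*\|&&\text{for }\|z-x^*\|\le1,\end{aligned}\tag{5}$$

where $0<\mu\le L_1$. We seek $z$ with $\|G(z)\|\le\epsilon_1$, where $0<\epsilon_1\le L_1$.

Put $\sigma=\mu\epsilon_1/(2L_1^2)$. The points

$$u^0=x^*,\qquad u^j=x^*+\sigma e_j\quad(1\le j\le n),$$

where $e_j$ is the $j$th coordinate vector, are called *targets*. They are used only in the analysis. For $u\in\mathbf R^n$, write $\bar u=(1,u)$, with coordinates indexed by $0,\dots,n$.

## 3 Motivation, algorithm and global convergence of the new method

A cutting-plane method pays $n$ scalar evaluations for one half-space. Perturbations in disjoint subtrees, however, affect disjoint sets of equations. A small table of values therefore determines $G$ at exponentially many points. Our aim is to keep this table useful while changing its entries rarely.

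### 3.1 The stored data

Each node $v$ stores an invertible matrix $M_v$ of order $|[v]|$, with $M_0=1$. For $a\preceq v$, define

$$\zeta_v(u)=M_v\bar u_{[v]},\qquad\psi_a(u)=\frac{\zeta_a(u)}{\|\zeta_a(u)\|},\qquad\Xi_{va}(u)=\zeta_v(u)\psi_a(u)^T.$$

Thus $\|\Xi_{va}\|=\operatorname{tr}\Xi_{vv}=\|\zeta_v\|$. For $a\prec v$ we also store a matrix $\Lambda_{va}$ of the same size as $\Xi_{va}$. We always set $\Lambda_{vv}=I$.

One may think of the array $\Lambda$ as a guess for the mean of $\Xi(u)$ over the possible solutions. The condition $\Lambda_{vv}=I$ is then Lewis's normalization. Each iteration refutes the guess and corrects it in one subtree.

A *form* is a finite list of terms $(v_j,a_j,C_j)$ with $a_j\preceq v_j$, where pairs may repeat. Its value on an array $X$, and its size, are

$$\mathcal L(X)=\sum_j\langle C_j,X_{v_ja_j}\rangle,\qquad|\mathcal L|=\sum_j\|C_j\|.$$

Forms are added by joining their lists. A form is *separating* if

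$$\mathcal L(\Xi(u))\le0\ \text{ for every target }u,\qquad\mathcal L(\Lambda)\ge\delta|\mathcal L|>0.\tag{6}$$

The parameters are

$$\delta=\frac1{10^4D^8},\quad\alpha=3D\delta,\quad\theta=\frac1{40D^3},\quad\eta=\frac{\delta}{100D^4},\quad t=\eta\delta,\quad\gamma=16\eta D^2t.$$

For $v\ne0$, let $T_v=M_{v^-}PM_v^{-1}$, where $P$ deletes the last coordinate. Then $\zeta_{v^-}=T_v\zeta_v$. For $a\prec v$, let $E_{va}=\Lambda_{v^-a}-T_v\Lambda_{va}$. We use three tests, each with a form to be used when it fails.

| Test | Requirement | Form used on failure |
|---|---|---|
| T1 | $\lVert\Lambda_{va}\rVert\le2D$ | $\langle\Lambda_{va},X_{va}\rangle/\lVert\Lambda_{va}\rVert-\operatorname{tr}X_{vv}$ |
| T2 | $\lVert T_v\rVert\le2D$ | $\langle T_v,T_vX_{vv}\rangle/\lVert T_v\rVert-\operatorname{tr}X_{v^-v^-}$ |
| T3 | $\lVert E_{va}\rVert\le\alpha$ | $\langle E_{va},X_{v^-a}-T_vX_{va}\rangle/\lVert E_{va}\rVert$ |

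### 3.2 The trial points

Suppose that all tests hold. Put $Y_{aa}=I$. For $v\succ a$, define recursively

$$\begin{aligned}K_{va}&=(I-E_{vv^-})^{-1}\Big(E_{va}+\sum_{a\prec b\prec v}E_{vb^-}K_{ba}\Big),\\ Y_{va}&=\Lambda_{va}+\sum_{a\prec b\preceq v}\Lambda_{vb^-}K_{ba}.\end{aligned}\tag{7}$$

Lemma 3 shows that there is a matrix $Z_a$ with $n+1$ rows such that

$$M_v(Z_a)_{[v]}=Y_{va}\qquad(v\succeq a).\tag{8}$$

Its rows at nodes not comparable with $a$ are set to zero. For $v\ne0$, let $H_v$ equal $Z_v-Z_{v^-}T_v$ in the rows $S_v$, and zero in the other rows.

The current point $x$ is defined by $\bar x=Z_0$. The *probes* of a node $v\ne0$ are the columns of $H_v$ and of $-H_v$, regarded as labelled vectors in $\mathbf R^n$. Write $v(h)$ for the node that owns the probe $h$, and put

$$g=G(x),\qquad\Delta_h=G(x+\theta h)-g.$$

A *layer* is a set $\mathcal P$ of probes, possibly empty, whose owners are distinct and have equal depth. Its *trial point* is

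$$x_{\mathcal P}=x+\theta\sum_{h\in\mathcal P}h.$$

It remains to turn these values into a form. Define $y_0,y_h\in\mathbf R^{n+1}$ by the following identities in $u$:

$$y_0^T\bar u=g^T(u-x),\qquad y_h^T\bar u=\Delta_h^T(u-x)-\theta(g+\Delta_h)^Th.$$

For $b\preceq v(h)$, let $p_{hb}=Z_b^Ty_h$, and choose a unit vector $q_{hb}$ with $p_{hb}^Tq_{hb}=\|p_{hb}\|$. Let $\beta_h=3/4$ if $g^Th<0$, and $\beta_h=1/4$ otherwise. For $b\preceq v$, write

$$\mathcal L[y,v,b,q](X)=y^TZ_vX_{vb}\,q+\sum_{c\succ v}y^TH_cX_{cb}\,q,$$

with one term for each node of $S_v$. The form we use is

$$\begin{aligned}\mathcal L={}&2D^2\mathcal L[y_0,0,0,1]\\&+\sum_h\Big(\beta_h\mathcal L[y_h,v(h),0,1]+\frac1{4D}\sum_{b\preceq v(h)}\mathcal L[y_h,v(h),b,q_{hb}]\Big).\end{aligned}\tag{9}$$

### 3.3 The algorithm

Each pair $a\preceq v$ with $v\ne0$ has a *buffer*, which consists of a matrix $A_{va}$ and a number $s_{va}$.

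**Algorithm 1. Nested dilation method**

**Step 0:** Set $M_v=I$ for all $v$, and $\Lambda_{va}=0$ for $a\prec v$. Set all buffers to zero.

**Step 1:** If a test fails, let $\mathcal L$ be its form and go to Step 3. Failures of T1 have priority over those of T2, and failures of T2 over those of T3.

**Step 2:** Update $g$ and the $\Delta_h$, evaluating only components whose arguments have changed. If a trial point satisfies $\|G(x_{\mathcal P})\|\le\epsilon_1$, return it. Otherwise define $\mathcal L$ by (9).

**Step 3:** Delete the terms with $v_j=0$. Apply one of the following rules, using the same rule throughout the run.

- *Deterministic rule.* For every $j$, add $\rho C_j/\tau_{v_j}$ to $A_{v_ja_j}$ and $\rho\|C_j\|/\tau_{v_j}$ to $s_{v_ja_j}$. Here $\rho\ge0$ is the largest number that keeps every $s_{va}\le1$.
- *Randomized rule.* Draw $j$ with probability proportional to $\|C_j\|/\tau_{v_j}$. Set $A_{v_ja_j}=C_j/\|C_j\|$ and $s_{v_ja_j}=1$.

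**Step 4:** Choose a pair with $s_{va}=1$, and make the following *update at $v$*.

- If $a\prec v$, replace $\Lambda_{va}$ by $\Lambda_{va}-\delta A_{va}$.
- If $a=v$, replace $M_v$ by $(I+tA_{vv})M_v$. Then multiply every $M_c$ with $c\in S_v$ by $1-\gamma$.

**Step 5:** Reset the chosen buffer to zero and go to Step 1.

Note that $\|A_{va}\|\le s_{va}\le1$ at all times. In particular, the $M_v$ remain invertible.

### 3.4 Convergence analysis

**Lemma 1.** If $\|G(z)\|>\epsilon_1$, then $G(z)^T(u-z)\le0$ for every target $u$.

*Proof.* Suppose that $G(z)^T(u-z)>0$. Since $\|G(u)\|\le L_1\sigma$, condition (5) gives $\mu\|z-u\|^2<L_1\sigma\|z-u\|$. Hence

$$\|z-x^*\|\le2L_1\sigma/\mu=\epsilon_1/L_1\le1.$$

By (5), $\|G(z)\|\le\epsilon_1$, which is a contradiction. □

**Lemma 2.** Every form chosen in Step 1 is separating. Moreover, $\|\Lambda_{va}\|\le2D+\delta$ throughout the run.

*Proof.* For T1, the identity $\|\Xi_{va}\|=\operatorname{tr}\Xi_{vv}$ gives $\mathcal L(\Xi)\le0$. Also $\mathcal L(\Lambda)\ge D$ and $|\mathcal L|\le1+\sqrt D$.

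For T2, the matrix $T_v\Xi_{vv}=\zeta_{v^-}\psi_v^T$ has norm $\operatorname{tr}\Xi_{v^-v^-}$, so $\mathcal L(\Xi)\le0$. Also $\mathcal L(\Lambda)\ge\|T_v\|/2$ and $|\mathcal L|\le2\|T_v\|$.

For T3, we have $\mathcal L(\Xi)=0$ and $\mathcal L(\Lambda)>\alpha$. Since T2 holds, $|\mathcal L|\le3D$. Thus (6) holds in all three cases.

An update changes $\Lambda_{va}$ by at most $\delta$ and empties its buffer. While $\|\Lambda_{va}\|>2D$, only forms of type T1 are used, so this buffer receives only nonnegative multiples of $\Lambda_{va}$. The next update of $\Lambda_{va}$ therefore reduces its norm. □

**Lemma 3.** Suppose that all tests hold. Then (7) and (8) are well defined, and

$$\|Y_{va}-\Lambda_{va}\|\le8D^2\alpha.\tag{10}$$

If $y$ is supported on nodes comparable with $v$, then $\mathcal L'=\mathcal L[y,v,b,q]$ satisfies

$$\begin{aligned}\mathcal L'(\Xi(u))&=(y^T\bar u)(\psi_b(u)^Tq),\\ \mathcal L'(Y)&=y^TZ_bq,\\ |\mathcal L'|&=\|q\|\Big(\|Z_v^Ty\|+\sum_{c\succ v}\|H_c^Ty\|\Big).\end{aligned}\tag{11}$$

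*Proof.* By T3, the inverse in (7) exists and has operator norm at most $2$. Therefore

$$\|K_{va}\|\le2\alpha\Big(1+\sum_{a\prec b\prec v}\|K_{ba}\|\Big).$$

Since $4\alpha D\le1$, induction gives $\|K_{va}\|\le4\alpha$. Together with T1, this proves (10).

Substituting $T_v\Lambda_{vb}=\Lambda_{v^-b}-E_{vb}$ in (7), we obtain

$$T_vY_{va}=Y_{v^-a}+(I-E_{vv^-})K_{va}-E_{va}-\sum_{a\prec b\prec v}E_{vb^-}K_{ba}=Y_{v^-a}.$$

This says that $M_v^{-1}Y_{va}$ extends $M_{v^-}^{-1}Y_{v^-a}$ by one row. Hence $Z_a$ exists.

Next, for every $z\in\mathbf R^{n+1}$ and every $i$ comparable with $v$,

$$z_i=\Big(Z_vM_vz_{[v]}+\sum_{c\succ v}H_cM_cz_{[c]}\Big)_i.\tag{12}$$

For $i\preceq v$, this follows from $(Z_v)_{[v]}=M_v^{-1}$. For $i\succ v$, only the nodes $c\preceq i$ contribute. Since $T_cM_cz_{[c]}=M_{c^-}z_{[c^-]}$, the right side telescopes to $(Z_iM_iz_{[i]})_i=z_i$.

Taking $z=\bar u$ and $z=Z_bq$ in (12) gives the first two identities in (11). The third holds because the coefficients of $\mathcal L'$ are $Z_v^Tyq^T$ and $H_c^Tyq^T$. □

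The next lemma is the main step. The response to a probe may be spread over very many descendants of its owner. Monotonicity bounds that part by the responses of those descendants along their own short paths.

**Lemma 4.** If Step 2 does not return a point, then the form (9) is separating.

*Proof.* The $i$th entry of $\Delta_h$ vanishes unless $\omega(i)\in S_{v(h)}$. Hence $\Delta_h$ and $y_h$ are supported on nodes comparable with $v(h)$. Each $I_i$ meets at most one subtree rooted at a given depth. For every layer $\mathcal P$, it follows that

$$G(x_{\mathcal P})=g+\sum_{h\in\mathcal P}\Delta_h,\qquad\Delta_h^Th'=0\quad(h\ne h'\text{ in }\mathcal P).\tag{13}$$

*Value at the targets.* Fix a target $u$. Lemma 1 and (13) give

$$y_0^T\bar u+\sum_{h\in\mathcal P}y_h^T\bar u=G(x_{\mathcal P})^T(u-x_{\mathcal P})\le0.$$

Partition the probes by depth, column number and sign into $2D^2$ layers, allowing empty ones. In each layer keep only the probes with $y_h^T\bar u>0$, and add the resulting inequalities. This shows that

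$$2D^2y_0^T\bar u+\sum_h\lambda_hy_h^T\bar u\le0\qquad\text{for all }\lambda_h\in[0,1].$$

By (11), $\mathcal L(\Xi(u))$ is this expression with

$$\lambda_h=\beta_h+\frac1{4D}\sum_{b\preceq v(h)}\psi_b(u)^Tq_{hb}\in[0,1].$$

Thus $\mathcal L(\Xi(u))\le0$.

*Responses along ancestors.* Put

$$\Pi=\sum_h\sum_{b\preceq v(h)}\|p_{hb}\|,\qquad\Gamma=\sum_h|g^Th|,\qquad\mathcal E=\sum_h\Delta_h^Th,$$

and, summing over ordered pairs of probes,

$$\Sigma_\uparrow=\sum_{v(h')\preceq v(h)}|\Delta_h^Th'|,\qquad\Sigma_\downarrow=\sum_{v(h')\succ v(h)}|\Delta_h^Th'|.$$

Each term of $\mathcal E$ is nonnegative by monotonicity.

For $b\neq0$, the rows $[b^-]$ of $Z_b-Z_{b^-}T_b$ equal $PM_b^{-1}-M_{b^-}^{-1}T_b=0$. So this matrix agrees with $H_b$ in every row comparable with $b$. If $v(h')=b\preceq v(h)$, then $\Delta_h^Th'$ is therefore, up to sign, an entry of $p_{hb}-T_b^Tp_{hb^-}$. Each node has at most $2D$ probes, and T2 gives

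$$\mathcal E\le\Sigma_\uparrow\le2D(1+2D)\Pi\le5D^2\Pi.\tag{14}$$

*Responses along descendants.* Fix $h$. The probes $h'$ with $v(h')\succ v(h)$ and $\Delta_h^Th'>0$ split, by depth and column number, into at most $D^2$ layers. For such a layer $\mathcal P$, apply monotonicity to $x+\theta h$ and $x_{\mathcal P}$. By (13),

$$\sum_{h'\in\mathcal P}\Delta_h^Th'\le\Delta_h^Th+\sum_{h'\in\mathcal P}\big(\Delta_{h'}^Th'-\Delta_{h'}^Th\big).$$

Sum over these layers and over $h$. Probes occur in opposite pairs, so the left sides add up to $\Sigma_\downarrow/2$. Each $h'$ occurs for at most $2D^2$ probes $h$. Hence

$$\tfrac12\Sigma_\downarrow\le3D^2\mathcal E+\Sigma_\uparrow,\qquad\text{and so}\qquad\Sigma_\downarrow\le35D^4\Pi.\tag{15}$$

*The margin.* Since $Z_0^Ty_0=0$, relations (11) and (15) give

$$|\mathcal L|\le D^2\Gamma+\Pi+\tfrac12\Sigma_\downarrow\le D^2\Gamma+18D^4\Pi.$$

The choice of $\beta_h$ gives $-\sum_h\beta_hg^Th=\Gamma/4$. By (11) and (14),

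$$\begin{aligned}\mathcal L(Y)&=\frac{\Pi}{4D}-\theta\sum_h\beta_h(g+\Delta_h)^Th\\&\ge\frac{\Pi}{4D}+\frac{\theta\Gamma}4-\theta\mathcal E\ \ge\ \frac{\Pi}{8D}+\frac{\Gamma}{160D^3}\ \ge\ \frac{|\mathcal L|}{160D^5}.\end{aligned}$$

Now (10) yields

$$\mathcal L(\Lambda)\ge\Big(\frac1{160D^5}-8D^2\alpha\Big)|\mathcal L|\ge\delta|\mathcal L|.$$

Finally, $g\ne0$ because $x$ is itself a trial point. By (12) with $v=0$, the probes span $\mathbf R^n$. Some $H_c^Ty_0$ is therefore nonzero, and $|\mathcal L|>0$. □

To count the updates, define

$$\begin{aligned}\phi_v(u)={}&\|\zeta_v\|-\log|\det M_v|+\eta\sum_{a\prec v}\Big(\tfrac12\|\Lambda_{va}\|^2-\langle\Lambda_{va},\Xi_{va}\rangle\Big)\\&+t\sum_{a\preceq v}\big(\langle A_{va},\Xi_{va}-\Lambda_{va}\rangle+\delta s_{va}\big),\end{aligned}$$

where $\zeta$ and $\Xi$ are evaluated at $u$. The potential is

$$V=\frac1{n+1}\sum_{j=0}^n\sum_{v\ne0}\tau_v\phi_v(u^j).$$

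**Lemma 5.** The potential has the following properties.

(a) Step 3 does not increase $V$. For the randomized rule, this holds in conditional expectation.

(b) An update at $v$, together with Step 5, decreases $V$ by at least $t\delta\tau_v/2$.

(c) Initially $V\le3nD$, and at all times $V\ge-nD^2\log((2n+2)/\sigma)$.

*Proof.* (a) We have $\Xi_{00}=\Lambda_{00}=1$. By (6), a nonzero term therefore survives the deletion in Step 3, and the surviving terms satisfy

$$\sum_j\big(\langle C_j,\Xi_{v_ja_j}(u)-\Lambda_{v_ja_j}\rangle+\delta\|C_j\|\big)\le0$$

for each target $u$. The change, or expected change, of $\sum_v\tau_v\phi_v(u)$ is a nonnegative multiple of this sum.

(b) Fix a target and write $A=A_{va}$. If $a\prec v$, only $\phi_v$ changes. Since $t=\eta\delta$, direct expansion shows that its change is

$$t\delta\|A\|^2/2-t\delta\le-t\delta/2.$$

Now let $a=v$. For each $c\ne0$, write

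$$\phi_c=N_c-\log|\det M_c|+k_c,\qquad N_c=\|\zeta_c\|+\sum_{b\preceq c}\langle W_{cb},\Xi_{cb}\rangle.$$

Here $W_{cb}=tA_{cb}-\eta\Lambda_{cb}$ for $b\prec c$, and $W_{cc}=tA_{cc}$. The number $k_c$ depends only on $\Lambda$ and the buffers. By Lemma 2, $\|W_{cb}\|\le3\eta D$, and at all times

$$N_c\ge\tfrac12\|\zeta_c\|,\qquad k_c\ge-3tD^2\ge-1.\tag{16}$$

First replace $M_v$ by $(I+tA)M_v$ and empty the buffer. Below, $\zeta_c$ denotes the value before the update. We have

$$\begin{aligned}\|(I+tA)\zeta_v\|&\le\|\zeta_v\|+t\langle A,\Xi_{vv}\rangle+\tfrac12t^2\|\zeta_v\|,\\-\log|\det(I+tA)|&\le-t\operatorname{tr}A+t^2.\end{aligned}$$

The second bound follows from the logarithmic series, because $|\operatorname{tr}A^k|\le1$ for $k\ge2$. Emptying the buffer subtracts $t(\langle A,\Xi_{vv}\rangle-\operatorname{tr}A+\delta)$. These three contributions change $\phi_v$ by at most $-t\delta+t^2+\frac12t^2\|\zeta_v\|$.

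In addition, $\Xi_{vb}$ moves by at most $t\|\zeta_v\|$ for $b\prec v$. Since $\psi_v$ moves by at most $2t$, the matrix $\Xi_{cv}$ moves by at most $2t\|\zeta_c\|$ for $c\succ v$. The change of $\sum_c\tau_c\phi_c$ so far is thus at most

$$\tau_v(-t\delta+t^2)+4\eta D^2t\sum_{c\in S_v}\tau_c\|\zeta_c\|.\tag{17}$$

Next multiply the $M_c$ with $c\in S_v$ by $1-\gamma$. This leaves every $\psi_b$ unchanged and multiplies each such $N_c$ by $1-\gamma$. By (16), $N_c$ falls by at least $\gamma\|\zeta_c\|/4$, which cancels the sum in (17). Each $-\log|\det M_c|$ rises by at most $2\gamma D$. By (4), the total change is at most

$$\tau_v(-t\delta+t^2+2\gamma D^2)=t\delta\tau_v(-1+\eta+0.32)\le-\tfrac12t\delta\tau_v.$$

(c) Initially $\phi_v(u^j)\le\|\bar u^j\|\le3$, so $V\le3nD$ by (4).

The square matrix with columns $\bar u^j_{[v]}$, $j\in[v]$, has determinant $\sigma^{|[v]|-1}\ge\sigma^D$. Hadamard's inequality gives

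$$\log|\det M_v|\le D\log(1/\sigma)+\sum_{j\in[v]}\log\|\zeta_v(u^j)\|.$$

Combine this with (16) and with the inequality $r/(2n+2)-\log r\ge1-\log(2n+2)$ for $r>0$. The average of $\phi_v$ over the targets is then at least $-D\log((2n+2)/\sigma)$. Summing with the weights $\tau_v$ finishes the proof. □

We can now bound the cost of the scheme.

**Theorem 1.** Let $G$ and $\epsilon_1$ be as in Section 2. With the deterministic rule, Algorithm 1 returns $z$ with $\|G(z)\|\le\epsilon_1$ after

$$O\Big(nD^{32}\log\frac{2nL_1^2}{\mu\epsilon_1}\Big)$$

scalar evaluations. With the randomized rule, it returns such a point almost surely, and the bound holds in expectation. The implied constant is absolute.

*Proof.* By Lemmas 2 and 4, every form passed to Step 3 is separating. Let $v_1,v_2,\dots$ be the nodes at which updates occur. Lemma 5 gives

$$\sum_k\tau_{v_k}\le\frac{2}{t\delta}\Big(3nD+nD^2\log\frac{2n+2}{\sigma}\Big)=O\Big(nD^{30}\log\frac n\sigma\Big).\tag{18}$$

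For the randomized rule, take expectations over finitely many iterations and use monotone convergence. Since $\tau_v\ge1$, termination follows.

By (7) and (8), the $j$th coordinates of $x$ and of all probes depend only on the matrices stored on $[j]$. Hence $g_i$ and the entries $(\Delta_h)_i$ depend only on the matrices stored on $[\omega(i)]$. Only probes owned by nodes of this path can affect the $i$th component, so computing these entries takes at most $2D^2$ scalar evaluations.

An update at $v$ changes stored matrices only in $S_v$. It therefore affects only the $\tau_v$ components with $\omega(i)\in S_v$. The total number of evaluations is at most $2D^2(n+\sum_k\tau_{v_k})$. □

**Theorem 2.** Let $F$ be continuous and monotone, let $\Phi$ be a box, and suppose that (i)–(iii) hold. For $0<\epsilon\le LR$, a point $x\in\Phi$ with $\|F(x)\|\le\epsilon$ can be found deterministically with

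$$O\big(nD^{32}\log(2nLR/\epsilon)\big)$$

evaluations of scalar components of $F$. For half-bandwidth $w$, one may take $D$ as in (3).

*Proof.* After translation and scaling, $x^0=0$, $L=R=1$ and $\epsilon\le1$. Set

$$\mu=\epsilon^2/9,\qquad G(x)=F(x)+(x-P_\Phi(x))+\mu x.$$

The added terms act coordinatewise, so $G$ satisfies (iii). Being continuous and strongly monotone, $G$ has a zero $x^*$. With $d=\|x^*-P_\Phi(x^*)\|$, monotonicity and the projection inequality give

$$0=G(x^*)^T(x^*-\tilde x)\ge d^2+\mu\,x^{*T}(x^*-\tilde x).$$

Hence $\|x^*\|\le1$ and $d\le\sqrt\mu/2$. Condition (5) holds with $L_1=3$.

Apply Theorem 1 with $\epsilon_1=\mu^{3/2}$. Its output satisfies $\|z-x^*\|\le\sqrt\mu$, so $\|P_\Phi(z)-x^*\|\le\sqrt\mu+d\le1$. Since $\|F(x^*)\|\le d+\mu$, we conclude that

$$\|F(P_\Phi(z))\|\le\sqrt\mu+2d+\mu\le\epsilon.\qquad\square$$

## 4 Computational cost and discussions

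We count exact arithmetic operations, square roots, comparisons, memory accesses and draws of a uniform random number.

**Theorem 3.** Under the hypotheses of Theorem 2, the randomized rule finds such a point almost surely. It can be implemented with $nD^{O(1)}$ stored numbers and an expected number of operations at most

$$nD^{O(1)}\log(2n)\,\log(2nLR/\epsilon).$$

*Proof.* We use the reduction in Theorem 2. By (18), it suffices to charge $\tau_vD^{O(1)}\log(2n)$ operations to each update at $v$, and $nD^{O(1)}\log(2n)$ to initialization and output.

An update at $v$ affects only tests at nodes of $S_v$. We recompute these and maintain lists of failed tests. We also mark the $\tau_v$ affected components for the next visit to Step 2.

Step 2 needs the quantities

$$\|g\|^2,\qquad m_h=\|g+\Delta_h\|^2-\|g\|^2,\qquad H_c^Ty_0,\qquad H_c^Ty_h,\qquad p_{hb},$$

where $c\succ v(h)$ in $H_c^Ty_h$. Each is a sum of contributions from the components $i$. Component $i$ contributes only when all the nodes involved lie on $[\omega(i)]$. Its $D^{O(1)}$ contributions can be computed in $D^{O(1)}$ operations from its values and the matrices on that path. For each marked component, we subtract its old contributions and add its new ones.

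Within a layer, the $\Delta_h$ have disjoint supports. Thus

$$\|G(x_{\mathcal P})\|^2=\|g\|^2+\sum_{h\in\mathcal P}m_h.$$

For the stopping test, it is enough to maintain, at each depth, the sum over its nodes $v$ of $\min\{0,\min_{v(h)=v}m_h\}$.

The form (9) is never assembled. The sampling weight of a term belonging to $h$ is a product of two factors. The first is $\beta_h$ or $1/(4D)$. The second is $\|H_c^Ty_h\|/\tau_c$ for $c\succ v(h)$, or $\|p_{h,v(h)}\|/\tau_{v(h)}$.

We keep the second factors in one binary tree of partial sums for each $h$, and treat $y_0$ likewise. A further tree holds the total weight of each group. Changing a weight or drawing a term costs $D^{O(1)}\log(2n)$ operations. By (4), the trees have $O(nD^2)$ leaves in total. □

The next result shows that Theorem 2 is optimal among deterministic methods, up to a factor $O(D^{32})$, whenever $\epsilon\le LR/(64n)$.

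**Proposition 1.** Even for diagonal systems with $\Phi=\mathbf R^n$, every deterministic method needs at least $n\log_4(LR/(8\sqrt n\,\epsilon))$ scalar evaluations in the worst case.

*Proof.* Take $L=R=1$ and $x^0=0$, and use the usual bisection adversary. Each $f_i(x_i)$ is left undefined on an open interval of length $\ell$, with values $-\ell/4$ and $\ell/4$ at its left and right ends. Initially the interval is $(-n^{-1/2},n^{-1/2})$, and $f_i$ is constant on either side of it.

When a query falls in the interval, keep one of its two open middle quarters that avoids the query. Assign the new end values and interpolate linearly on the discarded parts. Treat the output as one more query, and finally interpolate across the remaining interval.

The resulting $f_i$ is nondecreasing and $1$-Lipschitz, and the zero of $F$ has norm at most $1$. If $f_i$ was queried $k$ times, then $|f_i|\ge4^{-k}/(8\sqrt n)$ at the output. □

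Three limitations should be stated. First, we count scalar components, and we do not obtain polylogarithmically many calls to a routine that can only return the whole vector $F$. Second, rounding errors are not analyzed. Third, the exponent of $D$ is far too large for the scheme to compete with [8] at practical sizes, and we report no experiments.

## 5 Application of the proposed scheme

In this section, $F$ is monotone and $L$-Lipschitz on all of $\mathbf R^n$.

### 5.1 A budget constraint

Some test problems in [8] use a feasible set of the form $\{x\ge0:\sum_ix_i\le b\}$ with $b>0$. Suppose that $F$ has half-bandwidth $w$ and a zero in this set within distance $R$ of $x^0$. Normalize $L=1$.

Introduce variables $y_1,\dots,y_n$. Put $r_i=y_i-y_{i-1}-x_i$, with $y_0=r_{n+1}=0$. The map

$$(x,y)\longmapsto\big(F(x)-r,\ (r_i-r_{i+1})_{i=1}^n\big)$$

equals $(F,0)+\nabla(\frac12\|r\|^2)$, so it is monotone. It has half-bandwidth $O(w)$ when the variables are interlaced. It also has a zero in the box $\{x\ge0,\ y_n\le b\}$.

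A residual of at most $\epsilon'$ in that box gives $|r_i|\le\sqrt n\,\epsilon'$ for all $i$. Hence $\|F(x)\|\le(n+1)\epsilon'$ and $\sum_ix_i\le b+n^{3/2}\epsilon'$. Scaling $x$ down to meet the budget moves it by at most $n^{3/2}\epsilon'$. It therefore suffices to take $\epsilon'=\epsilon/(3n^{3/2})$. Starting $y$ at the partial sums of $x^0$ increases the distance bound by a factor of at most $n+1$. So Theorems 2 and 3 hold for this set too, with $D=O(w\log 2n)$.

### 5.2 Complementarity and signal recovery

**Corollary 1.** Suppose that (iii) holds and that $\min\{\tilde x,F(\tilde x)\}=0$ for some $\tilde x$ with $\|\tilde x\|^2+\|F(\tilde x)\|^2/L^2\le R^2$. For $0<\epsilon\le LR$, a point $z$ with $\|\min\{Lz,F(z)\}\|\le\epsilon$ can be found within the bounds of Theorems 2 and 3.

*Proof.* Normalize $L=R=1$. Put $\mu=\epsilon/3$ and

$$G(x)=F(x)+\mu x+\mu^{-1}\min\{x,0\}.$$

Let $x^*$ be the zero of $G$, and let $y=-\mu^{-1}\min\{x^*,0\}$. Then

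$$F(x^*)=y-\mu x^*,\qquad\min\{x^*+\mu y,\,y\}=0.$$

Applying (2) to $x^*$ and $\tilde x$, and using complementarity, gives

$$\|x^*\|^2+\|y\|^2\le\tilde x^Tx^*+F(\tilde x)^Ty.$$

Hence $\|x^*\|^2+\|y\|^2\le1$, and so $\|\min\{x^*,F(x^*)\}\|\le\mu$.

Run Algorithm 1 with $\epsilon_1=\mu^2$. Here (5) holds with $L_1=2+1/\mu$. The output lies within $\mu$ of $x^*$, so its complementarity residual is at most $3\mu$. □

Consider the recovery problem $\min_x\varphi(x)+\lambda\|x\|_1$, where $\varphi$ is convex with a Lipschitz, banded gradient. The splitting $x=a-b$ of [4], also used in [8], gives a complementarity problem for the monotone map

$$F(a,b)=\big(\lambda\mathbf 1+\nabla\varphi(a-b),\ \lambda\mathbf 1-\nabla\varphi(a-b)\big).$$

This map is banded after interlacing, so Corollary 1 applies once a bound $R$ is known. It covers signals degraded by a blur of bounded length, and images blurred along their rows. The fidelity term $\varphi$ need be known only through its partial derivatives. A general two-dimensional blur has large treewidth, and our bound gives no improvement there.

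## 6 Conclusion

We have shown that box constrained monotone systems of fixed bandwidth or treewidth can be solved with a nearly linear number of scalar evaluations, under assumptions (i) and (ii). The dependence on the accuracy and on the Lipschitz constant is logarithmic. With randomization, the expected cost in exact arithmetic is nearly linear as well. Monotonicity is required only of the whole system, and no derivatives are used. The main remaining task is to reduce the power of $D$ enough to obtain a practical method.
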